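\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\epsilon}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\X}{\mathsf{X}}

\begin{document}

\title{Asymptotically optimal Monte Carlo annealing of the spherical
Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how low an energy the Monte Carlo dynamics of Bonilla, Padilla,
Parisi and Ritort can reach in the spherical Sherrington-Kirkpatrick model
after $Nt$ moves from a random start. The step size, bounded independently
of $N$, and the acceptance rule may be changed at every move in the light of
the whole past. For $N\to\infty$ followed by $t\to\infty$ we prove that the
least excess energy per spin is $\Lambda/t$, and we find $\Lambda$ exactly.
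It is about $1.550$ at zero temperature, $0.566$ for the Metropolis rule
with arbitrary temperatures, and $0.463$ for arbitrary rules monotone in the
energy change. An asymptotically optimal Metropolis protocol must make
almost all its moves near the critical temperature, with acceptance rate
near $0.234$. The optimum is approached by waiting just below the transition
and quenching at the end. The results extend to spherical two-spin models
with a bounded spectrum whose density vanishes as a power at the upper edge.
\end{abstract}

\maketitle

\section{Introduction}

Anyone who uses simulated annealing \cite{KGV} has to decide how to spend a
given number of moves. The classical theory treats a fixed finite landscape
at very long times, where the answer is dictated by energy barriers
\cite{Hajek,Catoni}. Much less is known when the number of moves is
proportional to the size of a large system. Numerical work suggests that a
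well chosen constant temperature can do better than cooling \cite{CF}, and
that one should look for it near a phase transition \cite{BF}. Franz,
Hoffmann and Salamon \cite{FHS} showed that threshold accepting \cite{DS} is
optimal among monotone acceptance rules, but their argument gives neither
the thresholds nor the energy that is reached.

The size of the moves has been studied separately. For product measures in
equilibrium, the best Metropolis step has acceptance rate $0.234$
\cite{RGG}. For greedy descent on an isotropic quadratic function the rate
is $0.270$ \cite{Rech}. Jourdain, Leli\`evre and Miasojedow \cite{JLM}
derived the mean-field limit of the Metropolis algorithm for product
measures out of equilibrium, and optimized the step instant by instant at a
fixed temperature. We know of no spin glass for which the best achievable
relaxation, over all schedules of steps and temperatures, has been found.

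Bonilla, Padilla, Parisi and Ritort \cite{BPPR1,BPPR2} closed the Monte
Carlo equations of the spherical Sherrington-Kirkpatrick (SK) model for a
fixed step and a fixed temperature. They found that the acceptance rate
controls the relaxation. At zero temperature this rate vanishes at long
times and, in their adiabatic approximation, the excess energy decays only
as $1/\log t$. Their closure survives when the step and the acceptance rule
are steered by an arbitrary feedback. One can therefore ask for the fastest
relaxation that any such steering can produce.

We answer this question to leading order in the running time. The model has
no metastable minima, and for its Langevin dynamics no temperature schedule
improves on $T=0$. For the Monte Carlo dynamics, in contrast, it is best to
stay near the critical temperature $T_c$ until almost the end. The mechanism
has three parts. Every protocol produces a Langevin evolution with its own
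clock and its own temperature. The second law of thermodynamics bounds the
average speed of that clock by a constant divided by $|E|$, so the clock
runs faster in a warmer system. But a system kept above $T_c$ forgets its
past, and the time spent there is wasted. The acceptance rates $0.234$ and
$0.270$ reappear, and these numbers are not new. The new results are the
bound over all adaptive protocols, its exact constant, and the proof that
only nearly critical protocols attain it once uphill moves are allowed.

Section II recalls the model and the closed equation in the Langevin
setting. Section III defines the protocols and states the two theorems,
which are proved in Section IV. Section V contains some concluding remarks.
The limit $N\to\infty$ and an inequality for the Metropolis rule are treated
in the Appendices.

\section{The Langevin approach with a variable temperature}

The configurations are the vectors $\s\in\mathbb R^N$ with $|\s|^2=N$. The
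Hamiltonian is ${\cal H}(\s)=-\frac12\s\cdot J\s$, and $E={\cal H}/N$.
Throughout the paper $J=J_N$ is a deterministic sequence of symmetric
matrices with bounded norms. We assume that its eigenvalue distribution
converges to a measure $w$ of mean zero, that its largest eigenvalue
converges to $\la_+=\max\operatorname{supp}w$, and that
\begin{equation}
w([\la_+-y,\la_+])\sim{\rm const}\cdot y^{\gamma}\quad(y\downarrow0),
\qquad\gamma>1 .
\label{edge}
\end{equation}
We write $x=\la_+-\la$ for the distance from the edge and define
\begin{equation}
\frac1{T_c}=\int\frac{dw}{x},\qquad h_c=\la_+-T_c,\qquad
E_0=-\frac{\la_+}2,\qquad E_c=-\frac{h_c}2 .
\end{equation}
Then $T_c>0$ by (\ref{edge}) and $h_c>0$ by Jensen's inequality. The numbers
$E_0$, $T_c$ and $E_c$ are the ground state energy, the critical temperature
and the equilibrium energy at $T_c$ \cite{KTJ}. The SK couplings satisfy our
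assumptions almost surely, with $w$ the semicircle law and
\[
\gamma=3/2,\qquad T_c=1,\qquad E_0=-1,\qquad E_c=-1/2 .
\]
The spherical ferromagnet in dimension $d\ge3$ is another example, with
$\gamma=d/2$.

\subsection{The closed equation}

Let $\nu_\s$ be the probability measure defined by
$\nu_\s(f)=\s\cdot f(J)\s/N$. Its Laplace transform is the generating
function of Ref.~\cite{BPPR2}. For a probability measure $\nu$ we put
\[
h=\int\la\,d\nu,\qquad B=\int(\la-h)^2d\nu,\qquad m=\int x\,d\nu=\la_+-h ,
\]
so that $E=-h/2$ and $E-E_0=m/2$. The closed equation of Ref.~\cite{BPPR2},
with a random initial condition, is
\begin{equation}
\dot\nu=a(t)(\la-h)\nu+c(t)(w-\nu),\qquad \nu_0=w .
\label{closed}
\end{equation}
In particular $\dot h=aB-ch$. We consider solutions with values in the
probability measures on a fixed compact interval, for arbitrary locally
bounded measurable $a,c\ge0$. The Langevin dynamics at temperature $T(t)$ is
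the case $a=2$, $c=2T(t)$. In general
\[
s(t)=\int_0^ta\,dt'
\]
is twice a Langevin time, and $c/a$ is an effective temperature.

The following solution is standard for the spherical model \cite{CD,BDG} and
for Kingman's model of selection and mutation, of which (\ref{closed}) is a
continuous-time version \cite{King}. Let
$\Gamma(t)=\exp\int_0^t(c-am)\,dt'$. Once $h(\cdot)$ is given the equation
is linear, and for $t_0\le t$
\begin{equation}
\Gamma(t)\nu_t=\Gamma(t_0)e^{-x[s(t)-s(t_0)]}\nu_{t_0}
+\int_{t_0}^tc(t')\Gamma(t')e^{-x[s(t)-s(t')]}\,w\;dt' .
\label{duhamel}
\end{equation}
Define
\[
K(\ell)=\int e^{-\ell x}dw,\qquad w_\ell=\frac{e^{-\ell x}w}{K(\ell)},
\qquad m_\ell=\int x\,dw_\ell .
\]
Taking $t_0=0$ in (\ref{duhamel}) shows that $\nu_t$ is a mixture of the
measures $w_\ell$ with $0\le\ell\le s(t)$. We say that the component born at
time $t'$ has {\em age} $\ell=s(t)-s(t')$. The function $m_\ell$ decreases
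from $m_0=\la_+$, and $\int_0^\infty K=1/T_c$. Assumption (\ref{edge}) and
Chebyshev's association inequality give
\begin{equation}
K(\ell)\sim{\rm const}\cdot\ell^{-\gamma},\quad m_\ell\sim\gamma/\ell
\quad(\ell\to\infty),\qquad K(\ell)K(\ell')\le K(\ell+\ell').
\label{K}
\end{equation}
Since $m_\ell$ decreases, the mixture satisfies
\begin{equation}
h(t)\ge0,\qquad m(t)\ge m_{s(t)} ,
\label{gd}
\end{equation}
with equality in the second bound when $c=0$. So the best Langevin schedule
is $T=0$. In the SK model it gives the known law $E-E_0\sim3/(8t)$
\cite{CD}.

\subsection{The entropy}

By (\ref{duhamel}), the density $q=d\nu_t/dw$ is bounded above and away from
zero on bounded time intervals. We put $S=\int\log q\,dw$. This is twice the
entropy per spin of Gaussian modes with variances $q$. We have $S(0)=0$, and
$S\le0$ by Jensen's inequality.

\begin{lemma}\label{entropy}
Every solution of (\ref{closed}) satisfies
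\begin{equation}
\dot S\ge\frac{ch^2}{B}-ah=-\frac hB\,\dot h .
\label{clausius}
\end{equation}
Moreover $B\ge\underline B(S)$, where $\underline B$ is a positive
increasing function that depends only on $w$.
\end{lemma}

\begin{proof}
Since $w$ has mean zero, $\dot S=-ah+c\int(1-1/q)^2d\nu$ and
$h=\int(\la-h)(1-1/q)\,d\nu$. The Cauchy-Schwarz inequality gives
(\ref{clausius}). Next choose $\ep_0>0$ such that the set
$I=\{|\la-h|>\ep_0\}$ has $w(I)\ge\ep_0$ for every $h$. Jensen's inequality
on $I$ and on its complement gives $S\le\ep_0\log\nu(I)+\log2$, while
$B\ge\ep_0^2\nu(I)$.
\end{proof}

Equation (\ref{clausius}) is the Clausius inequality at the temperature
$B/h$. A similar use of the Cauchy-Schwarz inequality appears in
Ref.~\cite{JLM}.

\section{The Monte Carlo approach with an adaptive protocol}

\subsection{Protocols and main results}

The initial configuration is uniform on the sphere. In one move, as in
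Ref.~\cite{BPPR2}, we draw a standard Gaussian vector $g\in\mathbb R^N$ and
propose
\[
\tau=\sqrt N\,\frac{\s+\rho g/\sqrt N}{|\s+\rho g/\sqrt N|}.
\]
The proposal is accepted with probability $\chi(\De E)$, where
$\De E={\cal H}(\tau)-{\cal H}(\s)$. We write $E(t)$ for the energy per spin
after $\lfloor Nt\rfloor$ moves, accepted or not.

A {\em protocol} chooses, before each move, a step $\rho\in(0,\bar\rho]$ and
a nonincreasing function $\chi:\mathbb R\to[0,1]$. The choice may depend
measurably on $N$, on $J$, on the total running time and on the whole past.
The bound $\bar\rho$ is arbitrary but independent of $N$. We consider three
classes of protocols.
\begin{itemize}
\item[Q.] Quenches: $\chi$ is the indicator of $\De E\le0$.
\item[M.] Metropolis protocols: $\chi=\min(1,e^{-\De E/T})$, with
$T\in[0,\infty]$ chosen at each move.
\item[G.] General protocols: any nonincreasing $\chi$.
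\end{itemize}

Let $\varphi$ be the standard Gaussian density, $\Pb$ its upper tail, and
$R=\Pb/\varphi$. The function $R$ decreases and $zR(z)$ increases to $1$
(see Appendix B). Define $z_*=1.1906\ldots$ and $\xi_*\simeq0.612$ by
\[
2R(z_*)=z_*,\qquad 2\xi_*R(\xi_*)=1 .
\]
To each class we attach the following constants.
\begin{center}
\begin{tabular}{c|c|c|c|c}
Class & $\kappa$ & $A_*$ & $\Lambda$ & $\Lambda$ for SK\\ \hline
Q & $\varphi(1)\simeq0.2420$ & $\Pb(1)\simeq0.159$ &
$\gamma|E_0|/(4\kappa)$ & $1.550$\\
M & $2z_*^2\Pb(z_*)\simeq0.3314$ & $2\Pb(z_*)\simeq0.234$ &
$\gamma|E_c|/(4\kappa)$ & $0.566$\\
G & $\varphi(\xi_*)^2/\Pb(\xi_*)\simeq0.4049$ & $\Pb(\xi_*)\simeq0.270$ &
$\gamma|E_c|/(4\kappa)$ & $0.463$
\end{tabular}
\end{center}
``With high probability'' means with probability tending to one as
$N\to\infty$ at fixed $t$.

\begin{theorem}\label{speed}
Fix one of the three classes and $\ep\in(0,1)$.

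(a) There is $t_\ep>0$, depending only on $\ep$ and $w$, such that for every
$t$ and every protocol of the class, with high probability
\[
E(t')-E_0\ge\frac{(1-\ep)\Lambda}{t'+t_\ep}\qquad\text{for all }t'\le t .
\]

(b) For every sufficiently large $t$, some protocol of the class has
$E(t)-E_0\le(1+\ep)\Lambda/t$ with high probability.
\end{theorem}

In class M the protocol of part (b) uses a constant step and a constant
temperature slightly below $T_c$, followed by a quench that takes a small
fraction of the time. The next theorem shows that there is little freedom in
this choice. Call a move {\em $\ep$-regular} if the following conditions
hold.
\begin{itemize}
\item Its acceptance probability, given the past, is within $\ep$ of $A_*$.
\item In classes M and G, it starts from an energy with $|E-E_c|\le\ep$.
\item In class M, $|T-T_c|\le\ep$ and $|\rho-2z_*\sqrt{T_c/h_c}|\le\ep$.
\end{itemize}

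\begin{theorem}\label{rigid}
Fix one of the three classes and $\ep>0$. There are $\de>0$ and $t_\ep$,
depending only on $\ep$ and $w$, with the following property. For every
$t\ge t_\ep$ and every protocol of the class, with high probability either
$E(t)-E_0>(1+\de)\Lambda/t$, or a fraction at least $1-\ep$ of the first
$\lfloor Nt\rfloor$ moves is $\ep$-regular.
\end{theorem}

\subsection{The effect of a single move}

For large $N$ the energy change is $\De E\simeq\rho\sqrt B(z-\xi)$, where
$\xi$ is a standard Gaussian variable and
\[
z=\frac{\rho h}{2\sqrt B}.
\]
The parameter $\alpha$ of Ref.~\cite{BPPR2} is $z/\sqrt2$. The function
$\tilde\chi(\xi)=\chi(\rho\sqrt B(z-\xi))$ is nondecreasing. To each move we
assign the numbers
\begin{equation}
A=\mathbb E\,\tilde\chi(\xi),\qquad V=\mathbb E\,\xi\tilde\chi(\xi)\ge0,
\qquad a=\frac{2\rho V}{\sqrt B},\qquad c=\rho^2A .
\label{coef}
\end{equation}
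They satisfy $ah=4zV$ and $ch^2/B=4z^2A$. In class Q we have $A=\Pb(z)$ and
$V=\varphi(z)$. In class M, with $b=\rho\sqrt B/T$, we have
$\tilde\chi=\min(1,e^{b(\xi-z)})$ and
\begin{equation}
A=\varphi(z)[R(z)+R(b-z)],\qquad V=b\,\varphi(z)R(b-z).
\label{metro}
\end{equation}

Let $\eta=0$ in class Q, $\eta=(3-2z_*^2)/(z_*^2-1)\simeq0.395$ in class M,
and $\eta=1$ in class G. We define the {\em deficit} of a move by
\begin{equation}
D=\kappa-(1+\eta)zV+\eta z^2A
=\kappa-\frac{ah}4+\frac\eta4\Bigl(\frac{ch^2}B-ah\Bigr).
\label{deficit}
\end{equation}

\begin{lemma}\label{move}
In each class $D\ge0$. Along any sequence of moves with $D\to0$ we have
$A\to A_*$ and $zV\to\kappa$. In class M we also have $z\to z_*$ and
$b\to2z_*$.
\end{lemma}

\begin{proof}
If $z\le0$ or $A=0$ then $D\ge\kappa$, so we exclude these cases. In class Q
we have $D=\varphi(1)-z\varphi(z)$, and the claim is clear. In class G,
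\[
D=(\kappa-V^2/A)+A(z-V/A)^2 .
\]
Among the rules with a given $A=\Pb(u)$, the indicator of $\xi\ge u$
maximizes $V$. Hence $V^2/A\le\varphi(u)^2/\Pb(u)$. The logarithmic
derivative of this bound is $(1-2uR(u))/R(u)$, so the bound increases up to
$u=\xi_*$ and decreases afterwards. This proves the claim in class G.
Class M is treated in Appendix B.
\end{proof}

\subsection{Closure of the equations}

We regard $\nu_\s$, $a$ and $c$ along a run as step functions of the time.
The next lemma is proved in Appendix A.

\begin{lemma}\label{limit}
Fix $t$ and a protocol. There are events $\Omega_N$, of probability tending
to one, such that every sequence of runs taken from $\Omega_N$, with
$N\to\infty$, has a subsequence with the following properties on $[0,t]$.
The variance $B$ stays bounded away from zero, and the acceptance
probabilities are $A+o(1)$ uniformly. The moments of $\nu_\s$ converge
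uniformly, and $a,c$ converge weakly-$*$ in $L^\infty$. The limits solve
(\ref{closed}).
\end{lemma}

We call these limits the {\em trajectories} of the protocol. The last
expression in (\ref{deficit}) is affine in $(a,c)$. It therefore passes to
the limit and defines a function $D\ge0$ along each trajectory. By
(\ref{clausius}) we have $ah+4D\le4\kappa+\eta\dot S$, and so
\begin{equation}
\int_0^t(ah+4D)\,dt'\le4\kappa t+\eta S(t)\le4\kappa t .
\label{budget}
\end{equation}
In classes M and G a single move can have $ah>4\kappa$, provided that it
heats the system. Inequality (\ref{budget}) says that no cycle of heating
and cooling gains anything from such moves.

\section{Analysis of the controlled equations}

In Sections IV A and IV B, $\de>0$ is small. The letter $C$ denotes positive
constants that depend only on $w$, and $C_\de$ denotes constants that depend
also on $\de$. None of them depends on $t$, on $\bar\rho$ or on the
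protocol.

\subsection{Memory and the critical energy}

The bounds (\ref{gd}) and (\ref{budget}) do not yet limit the energy,
because the clock $s$ may run very fast while $h$ is small. We now show that
$h$ must average at least $h_c$ over the part of the history that matters.

Let $P_0=1,P_1,\ldots$ be the orthonormal polynomials of $w$, with positive
leading coefficients in $\la$. In this basis, multiplication by $x$ is a
bounded symmetric tridiagonal matrix $\X$ with $\X_{n,n+1}=-j_n<0$. Hence
all entries of $e^{-\ell\X}$ are positive for $\ell>0$. Put
$q_n=\int P_n\,d\nu_t$. Then $q_0=1$, and $q_1$ is a positive multiple of
$h$. By (\ref{duhamel}) all $q_n$ are nonnegative, and they are positive as
soon as $s(t)>0$.

\begin{lemma}\label{window}
Let a solution of (\ref{closed}) have $m(t)$ smaller than a suitable
positive constant depending on $\de$ and $w$. Put $L=(1-\de)\gamma/m(t)$.
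There is a time $t_1<t$ such that
\begin{gather*}
(1-\de)L\le s(t)-s(t_1)\le L,\qquad \Gamma(t)\le2\Gamma(t_1)/\de,\\
q_n(t_1)\ge e^{-C/\de}(e^{-\X})_{n0}\quad\text{for all }n .
\end{gather*}
\end{lemma}

\begin{proof}
By (\ref{K}) we have $m_L\ge m(t)/(1-\de/2)$. The components of $\nu_t$ of
age at most $L$ therefore have total weight at most $1-\de/2$. In particular
$s(t)>L$, and we can choose $t_0$ with $s(t)-s(t_0)=L$. For
$t'\in[t_0,t]$, the components born up to time $t'$ have weight at least
$\de/2$. By (\ref{duhamel}) their weight is at most
$\Gamma(t')/\Gamma(t)$. Thus $\Gamma(t)\le2\Gamma(t')/\de$ for all these
$t'$.

Taking $t'=t_0$ gives $\int_{t_0}^tc\le\la_+L+\log(2/\de)$. Starting from
$t_0$, mark $\lfloor\de L\rfloor$ consecutive time intervals, on each of
which $s$ increases by one. One of them, say $[t_1',t_1]$, has
$\int c\le C/\de$, so that $\Gamma(t_1')/\Gamma(t_1)\ge e^{-C/\de}$. Apply
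(\ref{duhamel}) on this interval and integrate against $P_n$. All the terms
are nonnegative, and we get
\[
q_n(t_1)\ge e^{-C/\de}\sum_k(e^{-\X})_{nk}\,q_k(t_1')
\ge e^{-C/\de}(e^{-\X})_{n0}.\qedhere
\]
\end{proof}

The critical equilibrium measure is $\nu^c=T_c\,w/x$. It has mean $h_c$ and
variance $T_ch_c$. We measure the distance from it by
\[
Z=(h-h_c)^2+(B-T_ch_c)^2 .
\]

\begin{lemma}\label{critical}
In the setting of Lemma \ref{window},
\[
\int_{t_1}^tah\,dt'\ge(h_c-C\de)L+\frac1C\int_{t_1}^taZ\,dt'-C_\de .
\]
\end{lemma}

\begin{proof}
We use a logarithmic functional of the kind that underlies the
Donsker-Varadhan formula for a principal eigenvalue \cite{DV}. Because
$\int dw/x<\infty$, the function $T_c/x$ belongs to $L^2(x\,dw)$, and each
coefficient $\psi_n=\int P_n\psi\,dw$ is a continuous functional of $\psi$
on that space. Polynomials are dense there. So we can choose a polynomial
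$\psi$, depending only on $\de$ and $w$, with
\[
\psi_0=1,\qquad \int x\psi^2dw-T_c=\int x(\psi-T_c/x)^2dw\le\de .
\]
If $q_n^c=\int P_n\,d\nu^c$, it follows that
$|\psi_n-q^c_n|\le C\sqrt\de$ for $n=1,2$.

For $n\ge1$, equation (\ref{closed}) reads
$\dot q_n=-a(\X q)_n-(\dot\Gamma/\Gamma)q_n$. Expanding the square gives the
identity
\[
\sum_{n\ge0}\psi_n^2\frac{(\X q)_n}{q_n}=\int x\psi^2dw-{\cal R},\qquad
{\cal R}=\sum_{n\ge0}j_n
\frac{(\psi_nq_{n+1}-\psi_{n+1}q_n)^2}{q_nq_{n+1}} .
\]
The sums are finite, and the term $n=0$ on the left equals $m$. Therefore
\begin{equation}
\frac d{dt}\sum_{n\ge1}\psi_n^2\log(\Gamma q_n)
=a\Bigl(m-\int x\psi^2dw+{\cal R}\Bigr)\ge a\,(h_c-\de-h+{\cal R}).
\label{dv}
\end{equation}
Each $q_n$ is bounded above by the maximum of $P_n$ on the support of $w$.
By Lemma \ref{window}, the sum on the left of (\ref{dv}) thus increases by
at most $C_\de$ between $t_1$ and $t$.

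The first two terms of ${\cal R}$ give
$(q_1-\psi_1)^2+(\psi_1q_2-\psi_2q_1)^2\le C{\cal R}$. For small $\de$ we
have $\psi_1\ge q_1^c/2>0$, and hence
\[
(q_1-q_1^c)^2+(q_2-q_2^c)^2\le C({\cal R}+\de).
\]
Since $h$ and $B$ are polynomials in $q_1$ and $q_2$, this implies
$Z\le C({\cal R}+\de)$. Now integrate (\ref{dv}) and use
$(1-\de)L\le\int_{t_1}^ta\le L$.
\end{proof}

\subsection{The speed limit}

A quench cannot remain at the critical energy while its clock advances at a
finite speed. For this reason class Q obeys a stronger bound.

\begin{lemma}\label{cold}
For a trajectory of class Q, in the setting of Lemma \ref{window},
\[
\int_{t_1}^tah\,dt'\ge(\la_+-C\de)L-C\de t-C_\de .
\]
\end{lemma}

\begin{proof}
In class Q the function $h$ is nondecreasing, so Lemma \ref{window} gives
$h\ge1/C_\de$ on $[t_1,t]$. Whenever $m\ge\de$, the components with
$m_\ell\ge\de/2$ have weight at least $\de/(2\la_+)$. Their ages are at most
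$C_\de$, so their variances are bounded below, and $B\ge1/C_\de$.

The function $1-zR(z)$ is positive, and $z\varphi(z)\to0$ as $z\to\infty$.
So for each $\de'>0$ there is $C_{\de'}$ such that, for all $z\ge0$,
\[
zV=z\varphi(z)\le\de'+C_{\de'}z\varphi(z)[1-zR(z)]
=\de'+C_{\de'}(zV-z^2A).
\]
Along the approximating runs $z\ge-o(1)$, by (\ref{gd}). In the limit we
obtain $ah\le4\de'+C_{\de'}h\dot h/B$. Divide by $h$, choose $\de'$ small in
terms of $\de$, and integrate over the times in $[t_1,t]$ at which
$m\ge\de$. These times contribute at most $\de t+C_\de$ to $\int a$. At all
the other times $h\ge\la_+-\de$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{speed}(a) and of Theorem \ref{rigid}]
In class Q we replace $Z$ by $0$ in what follows. Note that $8\kappa\Lambda$
equals $\gamma\la_+$ in class Q and $\gamma h_c$ in classes M and G. Combine
(\ref{budget}) with Lemma \ref{cold} or Lemma \ref{critical}, respectively.
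Since $h$ and $Z$ are nonnegative and bounded, every trajectory satisfies
\begin{equation}
(1-C\de)\frac{4\kappa\Lambda}{E(t)-E_0}+\frac1C\int_0^t(D+ahZ)\,dt'
\le(4\kappa+C\de)\,t+C_\de .
\label{master}
\end{equation}
If $m(t)$ is too large for Lemma \ref{window} to apply, the first term is at
most $C_\de$ and (\ref{master}) follows from (\ref{budget}) alone. Thus
(\ref{master}) holds at every time of every trajectory.

Drop the integral and take $\de$ small. Then every trajectory satisfies the
bound of Theorem \ref{speed}(a) with $\ep/2$ in place of $\ep$. If the bound
with $\ep$ failed for a run in $\Omega_N$, for infinitely many $N$, Lemma
\ref{limit} would produce a trajectory that contradicts this. Part (a)
follows.

For Theorem \ref{rigid}, we first observe that there is $\ep'>0$, depending
only on $\ep$ and $w$, such that a move with $D+a|h|Z<\ep'$ is $\ep$-regular
once $N$ is large. Indeed, by Lemma \ref{move} a small $D$ forces $A$ to be
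near $A_*$ and $ah=4zV$ to be near $4\kappa$. Then $Z$ is small too. In
class M, $z$ and $b$ are also near $z_*$ and $2z_*$, and we use the
identities $\rho=2z\sqrt B/h$ and $T=2zB/(bh)$.

Now take runs in $\Omega_N$ with $E(t)-E_0\le(1+\de)\Lambda/t$, and pass to
a subsequence as in Lemma \ref{limit}. The average of $D+a|h|Z$ over the
moves converges to $t^{-1}\int_0^t(D+ahZ)\,dt'$. By (\ref{master}) this is
at most $C\de+C_\de/t$. Choose first $\de$ and then $t_\ep$ to make it
smaller than $\ep\ep'$. By Markov's inequality, the fraction of moves that
are not $\ep$-regular is eventually less than $\ep$. Hence, for large $N$,
no run in $\Omega_N$ violates the theorem.
\end{proof}

\subsection{Zero-temperature dynamics at a constant acceptance rate}

We turn to Theorem \ref{speed}(b). In each stage of the protocols below, $a$
and $c$ are locally Lipschitz functions of $(h,B)$ for $B>0$. The trajectory
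is then unique and defined for all times, and by Lemma \ref{limit} the
energy converges to it in probability. It is therefore enough to estimate
$m$ along the trajectory. From now on constants may depend on the protocol,
but not on the running time.

In all cases $a$ will be bounded away from zero, so we can use $s$ as the
time. A prime on a function denotes $d/ds$. With $\Theta=c/a$, the total
mass of (\ref{duhamel}) gives the first of the relations
\begin{equation}
\Gamma=K+(\Theta\Gamma)*K,\qquad(\log\Gamma)'=\Theta-m,\qquad
h'=B-\Theta h ,
\label{renewal}
\end{equation}
where $*$ is convolution on $[0,\infty)$. In particular $\Gamma\ge K$.

The {\em tuned quench} is the protocol of class Q with
\[
\rho=\min(1,2\sqrt B/|h|).
\]
Along its trajectory $0\le z\le1$. The speed
$a=\varphi(z)\min(2/\sqrt B,4/h)$ is bounded away from zero, and
$\Theta=\rho\sqrt BR(z)/2$ is bounded. Moreover
$\Theta h=zR(z)B\le R(1)B$, with $R(1)<1$. So $m$ decreases and
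$\Theta\le Ch'/h$, which gives
\begin{equation}
\int_s^\infty\Theta\,d\ell\le C\,\frac{m(s)}{h(s)} .
\label{tail}
\end{equation}

Start the tuned quench at time zero. By (\ref{tail}), $\Theta$ is
integrable. From (\ref{renewal}) and the last inequality in (\ref{K}),
\begin{equation}
\frac{\Gamma(s)}{K(s)}
=1+\int_0^s\Theta(\ell)\Gamma(\ell)\frac{K(s-\ell)}{K(s)}\,d\ell
\le1+\int_0^s\Theta\,\frac\Gamma K\,d\ell .
\label{ratio}
\end{equation}
Gronwall's lemma shows that $\Gamma/K$ is bounded. By dominated convergence
it tends to $1+\int_0^\infty\Theta\Gamma$. Hence, for every $y>1$,
\[
\int_s^{ys}m\,d\ell=\log\frac{\Gamma(s)}{\Gamma(ys)}+o(1)
\longrightarrow\gamma\log y .
\]
Since $m$ is monotone, this implies $m\sim\gamma/s$. Then $B\le Cm\to0$, so
that eventually $z=1$, and $a\to4\varphi(1)/\la_+$. We conclude that
$E(t)-E_0\sim\gamma\la_+/(8\varphi(1)t)$. This proves Theorem
\ref{speed}(b) in class Q.

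\subsection{Finite-temperature dynamics followed by a quench}

Fix $T\in(0,T_c)$ and put $h_T=\la_+-T$. The protocol has two stages. In the
first stage we use one of the following rules.
\begin{itemize}
\item[M.] The Metropolis rule at temperature $T$, with the constant step
$\rho=2z_*\sqrt{T/h_T}$.
\item[G.] The step $\rho=4\xi_*T/\sqrt B$, with acceptance if and only if
$\De E\le\rho\sqrt B(z-\xi_*)$. We cap $\rho$ at its value for
$B=\underline B(-\la_+/T)/2$.
\end{itemize}

\begin{lemma}\label{warm}
If the first stage is continued forever, then $\Theta$ is bounded,
$\Gamma\le CK$, $h\to h_T$ and $s(t)\sim4\kappa t/h_T$.
\end{lemma}

\begin{proof}
For the second rule, as long as the cap is not reached, (\ref{coef}) gives
$c=Ta$ and $a=4\kappa T/B$. So $\dot h=a(B-Th)$. For the first rule,
(\ref{metro}) gives
\[
\dot h=2\rho\sqrt B\,\varphi(z)\,[(b-z)R(b-z)-zR(z)],\qquad
b-2z=\frac{\rho(B-Th)}{T\sqrt B}.
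\]
In both cases $\dot h$ is a continuous function of $(h,B)$ that has the same
sign as $B-Th$, and vanishes only when $B=Th$. By (\ref{clausius}),
\begin{equation}
\frac d{dt}(h+TS)\ge\Bigl(1-\frac{Th}B\Bigr)\dot h\ge0 .
\label{Htheorem}
\end{equation}
Thus $0\le h+TS\le\la_+$. It follows that $B\ge\underline B(-\la_+/T)$ at
all times, so the cap is never reached. Also, $a$ and $c$ stay between two
positive constants.

The middle term of (\ref{Htheorem}) is integrable and uniformly continuous
in $t$, so it tends to zero. Consequently $B-Th\to0$ and
$h'=B-\Theta h\to0$. Since $B$ is bounded away from zero, $\Theta\to T$.

Choose $T_1\in(T,T_c)$. Then (\ref{renewal}) gives
$\Gamma\le CK+T_1K*\Gamma$. Let $W(s)=(s_1+s)^{-\gamma}$. Splitting
$\int_0^sK(\ell)W(s-\ell)\,d\ell$ at $\ell=\de(s_1+s)$, we find
\[
K*W\le\bigl[(1-\de)^{-\gamma}T_c^{-1}+C\de^{-\gamma}s_1^{1-\gamma}\bigr]W .
\]
For small $\de$ and then large $s_1$, the bracket is less than $1/T_1$. This
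bounds $\sup_{[0,s]}\Gamma/W$ independently of $s$, so $\Gamma\le CK$.

For each fixed $\ell$, the limits $m'\to0$ and $\Theta\to T$ give
\[
\log\Gamma(s+\ell)-\log\Gamma(s)=\ell\,[T-m(s)]+o(1).
\]
Because $K\le\Gamma\le CK$, the left side is at most $\log C+o(1)$ in
absolute value. As $\ell$ is arbitrary, $m\to T$. Hence $h\to h_T$ and
$B\to Th_T$. For the first rule this means $z\to z_*$ and $b\to2z_*$. For
both rules it gives $a\to4\kappa/h_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{speed}(b) in classes M and G]
Fix $\de\in(0,1)$. Run the first stage until time $(1-\de)t$ and the tuned
quench afterwards. For the analysis we continue the quench forever. By Lemma
\ref{warm}, the switch occurs at
\[
s_0\sim4\kappa(1-\de)t/h_T\qquad(t\to\infty),
\]
and $h(s_0)\to h_T>0$. So (\ref{tail}) gives
$\int_{s_0}^\infty\Theta\le C$. In the first integral of (\ref{ratio}), the
range $\ell\le s_0$ contributes at most $C(K*K)/K$, which is bounded because
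$\gamma>1$. Gronwall's lemma on the remaining range gives $\Gamma\le CK$ for
all $s$, uniformly in $t$.

Fix $y>1$ and let $s=ys_0$. Since $m$ decreases during the quench,
\[
(s-s_0)\,m(s)\le\int_{s_0}^sm\,d\ell
=\int_{s_0}^s\Theta\,d\ell+\log\frac{\Gamma(s_0)}{\Gamma(s)}=O(1).
\]
Thus $m(ys_0)\to0$, and (\ref{tail}) gives
$\int_{ys_0}^\infty\Theta\to0$, for every $y>1$.

Now split the first integral of (\ref{ratio}) at $\ell=s/2$. On $[0,s/2]$
the integrand is at most $CK(\ell)$. By dominated convergence this part
tends to $\int_0^\infty\Theta\Gamma$, evaluated for the uninterrupted first
stage. For any $y_1\in(1,y)$, the other part is at most
\[
C\int_{s/2}^s\Theta(\ell)K(s-\ell)\,d\ell
\le C\int_{y_1s_0}^\infty\Theta+C\int_{(y-y_1)s_0}^\infty K
\longrightarrow0 .
\]
So $\Gamma(ys_0)/K(ys_0)$ has a positive limit that does not depend on $y$.
For $1<y<y_2$ we obtain
\[
(y_2-y)s_0\,m(y_2s_0)\le\int_{ys_0}^{y_2s_0}m\,d\ell
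\longrightarrow\gamma\log\frac{y_2}y\le\gamma(y_2-y).
\]
The speed $a$ is bounded away from zero during the quench, so
$s(t)\ge y_2s_0$ for some fixed $y_2>1$. The final value of $m$ is therefore
at most $(\gamma+o(1))/s_0$, that is,
\begin{equation}
\limsup_{t\to\infty}\,t\,[E(t)-E_0]
\le\frac{\gamma(\la_+-T)}{8\kappa(1-\de)} .
\label{upper}
\end{equation}
The right side tends to $\Lambda$ as $T\uparrow T_c$ and $\de\downarrow0$.
\end{proof}

\section{Conclusions}

We have treated the closed Monte Carlo equations as a control problem and
solved it to leading order at long times. At zero temperature, holding the
acceptance rate at $0.159$ restores the $1/t$ relaxation of the Langevin
dynamics, with the best constant that a quench can have. In the SK model,
thermal noise improves this constant by a further factor of about $2.7$,
although there are no barriers to cross. Threshold accepting improves it by
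another factor of about $1.2$.

It also matters that the running time is known in advance. Suppose that a
trajectory is defined for all times and has $E(t)\to E_0$. Then
(\ref{budget}) gives $s(t)\le(4\kappa/\la_++o(1))t$, and (\ref{gd}) gives
$\liminf t[E(t)-E_0]\ge\gamma|E_0|/(4\kappa)$. In classes M and G, a single
cooling schedule that converges to the ground state energy thus loses at
least the factor $E_0/E_c$. This factor is $2$ for the SK model.

Three questions remain open. The first is the rate at which the best
temperature approaches $T_c$ as $t$ grows, since our protocols keep $T<T_c$
fixed. The second concerns running times that grow with $N$, for which the
discreteness of the spectral edge should eventually matter. The third
concerns models with metastable states, such as the $p$-spin model. Our
bounds use both the isotropy of the moves and the representation
(\ref{duhamel}), and we know of no substitute for the latter in those
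models.

\appendix

\section{The limit of large $N$}

We prove Lemma \ref{limit}. Let $f$ be a polynomial, $\nu=\nu_\s$ and
$\bar f=f-\nu(f)$. The variables $\xi_f=g\cdot\bar f(J)\s/\sqrt N$ are
jointly Gaussian and centered, with the same covariances as the polynomials
$f$ under $\nu$. A proposal satisfies
\begin{align}
N[\nu_\tau(f)-\nu(f)]
&=\frac{2\rho\,\xi_f+\rho^2\,g\cdot\bar f(J)g/N}
{|\s+\rho g/\sqrt N|^2/N}\nonumber\\
&=2\rho\,\xi_f+\rho^2[w(f)-\nu(f)]+\rho\,o(1).
\label{increment}
\end{align}
Here $o(1)$ tends to zero in $L^2$, uniformly in $\s$ and in
$\rho\le\bar\rho$. Indeed, the quadratic form in the numerator has variance
$O(1/N)$, and the denominator is $1+O(N^{-1/2})$ when $|g|\le2\sqrt N$. The
complementary event has exponentially small probability, and on it we use
the bound $N|\nu_\tau(f)-\nu(f)|\le{\rm const}\cdot\rho|g|$.

Let $\kappa_G$ be the constant of class G. Put
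$B_0=\frac12\underline B(-4\kappa_Gt)$, and stop the run the first time that
$B<B_0$. Before that time, (\ref{increment}) with $f=\la$ gives
\[
\De E=\rho\sqrt B\,(z-\xi-\ep_N),\qquad\xi=\xi_\la/\sqrt B,\qquad
\ep_N=o(1).
\]
Since $\tilde\chi$ is nondecreasing with values in $[0,1]$, for every
$\de>0$
\[
\mathbb E|\tilde\chi(\xi+\ep_N)-\tilde\chi(\xi)|
\le\mathbb P(|\ep_N|>\de)
+\mathbb E[\tilde\chi(\xi+\de)-\tilde\chi(\xi-\de)]\le o(1)+\de .
\]
This is uniform over the acceptance rules. So the acceptance probability is
$A+o(1)$. Furthermore
$\mathbb E[\xi_f\mid\xi]=\xi\,\nu((\la-h)f)/\sqrt B$. Given the past, the
mean change of $\nu(f)$ in one move is therefore
\begin{equation}
N^{-1}\bigl\{a\,\nu((\la-h)f)+c\,[w(f)-\nu(f)]+o(1)\bigr\},
\label{drift}
\end{equation}
and its variance is $O(N^{-2})$.

By Doob's inequality, the integrated form of (\ref{closed}), tested against
$f$, holds up to the stopping time with an error whose supremum tends to
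zero in probability. Also $\nu_\s(f)\to w(f)$ in probability at time zero.
A diagonal argument gives events $\Omega_N$, of probability tending to one,
on which both errors tend to zero for every monomial $f$.

Take a sequence of runs in $\Omega_N$. Before the stopping time, $a$ and $c$
are uniformly bounded. By the Arzel\`a-Ascoli theorem and weak-$*$
compactness, a subsequence of the stopped runs converges to a solution of
(\ref{closed}) on some interval $[0,t_*]$, with $t_*\le t$. Every protocol
belongs to class G, so the first inequality of (\ref{budget}) holds on this
interval with $\eta=1$ and $\kappa=\kappa_G$. It gives $S\ge-4\kappa_Gt$,
and hence $B\ge2B_0$ on $[0,t_*]$. By uniform convergence, the runs of the
subsequence are not stopped before time $t$ once $N$ is large. This
completes the proof.

\section{An inequality for the Metropolis rule}

We prove Lemma \ref{move} in class M, for $z>0$ and $b\in[0,\infty]$. For
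real $v$ let
\[
R_j(v)=\int_0^\infty y^je^{-vy-y^2/2}\,dy,\qquad r_j=R_j/R_{j-1}.
\]
Then $R_0=R$, $dR_j/dv=-R_{j+1}$, $R_1=1-vR_0$, and
$R_{j+1}=jR_{j-1}-vR_j$ for $j\ge1$. In particular $R$ decreases and
$vR(v)=1-R_1$ increases to $1$. The Cauchy-Schwarz inequality gives
$r_{j+1}>r_j$, and we have
\begin{equation}
r_{j+1}=j/r_j-v,\qquad\frac{d\log r_j}{dv}=-(r_{j+1}-r_j)<0 .
\label{ratios}
\end{equation}

Put $\theta=\eta/(1+\eta)=(3-2z_*^2)/(2-z_*^2)$, $\zeta=(1-\theta)z$ and
$v=b-z$. By (\ref{metro}) and (\ref{deficit}),
\[
(1-\theta)(\kappa-D)=z\varphi(z)\,(v+\zeta)R(v)-\theta z^2\Pb(z).
\]
We first maximize over $v$. The derivative of $(v+\zeta)R(v)$ is
$R_1(r_2-\zeta)$, and $r_2$ decreases from $\infty$ to $0$ on the real line.
So there is a unique maximum $U(\zeta)$, attained where $r_2(v)=\zeta$. It
exceeds the limit $1$ at $v=\infty$. At the maximum we have
$v+\zeta=1/r_1$, so that $d\log U/d\zeta=r_1$. Let $k(\zeta)$ be the value
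of $r_1/r_2$ there, and define
\[
F(z)=z\varphi(z)U(\zeta)-\theta z^2\Pb(z).
\]
Then $(1-\theta)(\kappa-D)\le F(z)$, and
\begin{equation}
Y(z):=\frac{dF/dz}{z^2\varphi(z)U(\zeta)}
=\frac1{z^2}-1+(1-\theta)^2k(\zeta)
+\frac\theta{U(\zeta)}\Bigl(1-\frac{2R(z)}z\Bigr).
\label{Y}
\end{equation}

We claim that $1/2<k<1$ and that $k(\zeta)/\zeta$ is decreasing. By
(\ref{ratios}), $r_2-r_1=\zeta(1-k)$ and $r_3-r_2=(2k-1)/(\zeta k)$. Both
are positive, which proves the bounds on $k$. Next, $p=d\log k/d\log\zeta$
satisfies
\begin{gather*}
1+p=\frac{r_2-r_1}{r_3-r_2}=\frac{\zeta^2k(1-k)}{2k-1},\\
\frac{d\log(1+p)}{d\log\zeta}
=2-p\Bigl[\frac k{1-k}+\frac{2k}{2k-1}-1\Bigr].
\end{gather*}
The bracket is larger than $2$, so $p$ is strictly decreasing wherever
$p\ge1$. If $p(\zeta_0)\ge1$, then $p\ge1$ on all of $(0,\zeta_0]$. This
would force $k\to0$ as $\zeta\to0$, which is impossible. So $p<1$, and the
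claim follows.

At $v=z_*$ we have $R_0=z_*/2$, $R_1=1-z_*^2/2$ and $R_2=z_*(z_*^2-1)/2$.
Hence $r_2(z_*)=(1-\theta)z_*$. For $z=z_*$ the maximum in $v$ is therefore
at $v=z_*$, that is, at $b=2z_*$. There $zV=z^2A=\kappa$, so $D=0$. The
corresponding value $k_*$ of $k$ satisfies $(1-\theta)^2k_*=1-z_*^{-2}$.

The only numerical input is $1.19<z_*<1.192$, which follows from
$2R(1.19)\simeq1.1910$ and $2R(1.192)\simeq1.1898$. It gives
$0.703<z_*^{-2}<0.707$ and $0.27<\theta<0.29$, and so
\[
z_*^{-2}-\theta>0.41,\qquad(1-\theta)^2k_*<0.3,\qquad
(1-\theta)^2(1-k_*)<0.3 .
\]
Write $z=uz_*$. Equation (\ref{Y}) becomes
\[
Y=z_*^{-2}(u^{-2}-1)+(1-\theta)^2(k-k_*)
+\frac\theta U\Bigl(1-\frac{2R(z)}z\Bigr).
\]
For $u<1$, the monotonicity of $zR(z)$ and of $k/\zeta$ gives
$2R(z)/z\le u^{-2}$ and $k\ge uk_*$. Since $U>1$,
\[
Y\ge0.41\,(u^{-2}-1)-0.3\,(1-u)>0 .
\]
For $u>1$ we have instead $2R(z)/z\ge u^{-2}$ and $k\le\min(uk_*,1)$. Using
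$1-u^{-2}\ge\frac34\min(u-1,1)$, we get
\[
Y\le-0.41\,(1-u^{-2})+0.3\min(u-1,1)<0 .
\]

Thus $F$ increases strictly up to $z_*$ and decreases strictly afterwards,
with $F(z_*)=(1-\theta)\kappa$. This proves $D\ge0$, and shows that $D\to0$
forces $z\to z_*$. Finally, $D$ is continuous on
$(0,\infty)\times[0,\infty]$ and vanishes only at $(z,b)=(z_*,2z_*)$. So
$D\to0$ also forces $b\to2z_*$, and with it $A\to A_*$ and $zV\to\kappa$.

\end{document}
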